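# On the smallest maxbias curve and breakdown rate of continuous M-estimates of multivariate normal location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $\varepsilon$-contaminated normal location model in $\mathbb R^p$ with identity covariance, and the M-estimates that are continuous solutions of $p$ estimating equations without auxiliary statistics. Put $L=\log[1/(1-2\varepsilon)]$. We show that, for $1/4\le\varepsilon<1/2$, the smallest maxbias in this class is $\sqrt p\,L/\sqrt{L+\log(ep)}$, up to universal constants. The minimizer of the sum of maximum-norm distances attains this order on the whole interval. At fixed $\varepsilon$ it therefore beats the order $\sqrt p$ of the spatial and coordinatewise medians. If the gross error sensitivity is required to be at most $\gamma\sqrt p$, with $\gamma\ge2$, the same formula holds with $\min(\gamma,p)$ in place of $p$ inside the logarithm. As $\min(\gamma,p)\to\infty$, the optimal order can be attained with Gaussian efficiency tending to one. Finally, a finite breakdown rate forces the closed convex hull of the score values to be a polytope, and the smallest breakdown rate in the class lies between $\sqrt{p/(2\pi e)}$ and $\sqrt p$.

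## 1. Introduction

Let $\Phi_\theta$ be the distribution $N(\theta,I_p)$, and let the data come from a member of
$$V_\varepsilon(\theta)=\{(1-\varepsilon)\Phi_\theta+\varepsilon H:\ H\text{ arbitrary}\},\qquad 0<\varepsilon<1/2 .$$
The maxbias curve of a location functional $T$ is
$$B_T(\varepsilon)=\sup_\theta\ \sup_{F\in V_\varepsilon(\theta)}|T(F)-\theta| ,$$
where $|\cdot|$ is the Euclidean norm. For $p=1$ the smallest curve is that of the median (Huber, 1964), namely $B_0(\varepsilon)=\Phi^{-1}[1/(2(1-\varepsilon))]$, with $\Phi$ the standard normal distribution function. The two ends of a curve are described by the gross error sensitivity and the breakdown rate,
$$\gamma^*(T)=\liminf_{\varepsilon\to0}\frac{B_T(\varepsilon)}{\varepsilon},\qquad BR(T)=\liminf_{\varepsilon\to1/2}\frac{B_T(\varepsilon)}{B_0(\varepsilon)} .$$

Berrendero, Romo and Zamar (1995) showed how the breakdown rate of a univariate M-estimate depends on the shape of its score function. They proposed shaping the score to obtain a good curve, and asked for the best efficiency under constraints on the sensitivity, the breakdown rate, or the entire curve. Behind this program lies a basic question: how small can a maxbias curve be made by choosing the score? We study it in all dimensions.

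Without the restriction to M-estimates, the maxbias need not grow with $p$ (Adrover and Yohai, 2002), and it can have the order of $B_0$ near $1/2$ (see Chen, Sridharan and Steurer, 2024). For M-estimates, the known lower bounds point to the order $\varepsilon\sqrt p$. He and Simpson (1993) obtained it for locally linear estimates as $\varepsilon\to0$. Lai, Rao and Vempala (2016) treated the spatial median, and Prasad, Balakrishnan and Ravikumar (2019) and Mathieu (2021) treated classes of radial losses. These bounds are infinitesimal or rely on rotational symmetry, and the next example shows that they do not extend.

**Example 1.** Minimize $\sum_i\|X_i-t\|$ over $t$. The $\ell_1$ and $\ell_2$ norms give the coordinatewise and spatial medians. The $\ell_\infty$ norm gives what we call the *max-norm median*. All three have breakdown point $1/2$. Table 1 summarizes what is proved about them below. For large $p$, the estimate with the worst sensitivity has the smallest maxbias at $\varepsilon=1/4$.

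| Norm | $\gamma^*$ | $B(1/4)$ | $BR$ |
|---|---|---|---|
| $\ell_1$ | $\asymp\sqrt p$ | $\asymp\sqrt p$ | $\sqrt p$ |
| $\ell_2$ | $\asymp\sqrt p$ | $\ge\sqrt{(p-1)/8}$ | $\infty$ |
| $\ell_\infty$ | $\asymp p/\sqrt{\log p}$ | $\asymp\sqrt{p/\log p}$ | $\sqrt p$ |

*Table 1. Three multivariate medians, $p\ge2$. The sign $\asymp$ means equality up to universal constants.*

Our main result is that, for $\varepsilon\ge1/4$, no continuous M-estimate improves on the max-norm median by more than a constant factor. We also determine the optimal order under a bound on the sensitivity. The lower bound assumes no symmetry, smoothness or monotonicity of the score.

The proof begins with a fixed point argument, which shows that the expected score maps the set of possible biases over a large convex body. We then bound the Jacobian of this map in the Funk geometry of that body. The main external tool is the sharp reverse Urysohn inequality, in the local form of Paouris and Pathak (2026). Its global form was obtained independently by Bizeul (2026).

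Section 2 defines the class of estimates. Section 3 treats the maxbias curve and the efficiency, and Section 4 the breakdown rate. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. M-estimates and their bias regions

Throughout, $X\sim N(0,I_p)$, the letters $c$ and $C$ denote positive universal constants that may change from line to line, and
$$\kappa=\frac{\varepsilon}{1-\varepsilon},\qquad L=\log\frac1{1-2\varepsilon}=\log\frac{1+\kappa}{1-\kappa}.$$
An M-estimate solves $\int\psi(x,T(F))\,dF(x)=0$. We use this equation only at the parameter value zero, so $T$ need not be equivariant.

**Assumption 1.** There are a Borel set $\mathcal X\subset\mathbb R^p$ with Lebesgue-null complement and a Borel function $\psi:\mathcal X\to\mathbb R^p$, integrable under every $\Phi_\theta$, whose values span $\mathbb R^p$. For every $\varepsilon\in(0,1/2)$ and every $H$ with finite support in $\mathcal X$, the distributions $F_\theta=(1-\varepsilon)\Phi_\theta+\varepsilon H$ satisfy:

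(a) if $T(F_\theta)=0$, then $\int\psi\,dF_\theta=0$;

(b) $T(F_\theta)$ is continuous in $\theta$.

We call such a $T$ a *continuous M-estimate*. Let $K$ be the closed convex hull of the values of $\psi$, and put
$$G(\theta)=E\psi(\theta+X),\qquad\text{so that}\qquad G'(\theta)=E[\psi(\theta+X)X^{\mathsf T}].$$
The *bias region* $\Omega_T(\varepsilon)$ is the closure of
$$\{\theta:\ T(F)=0\text{ for some }F\in V_\varepsilon(\theta)\}.$$
It lies in the centered ball of radius $B_T(\varepsilon)$. For translation equivariant $T$, this is the smallest centered ball containing it.

By a *convex loss* we mean a convex Lipschitz function $\rho$ that tends to infinity at infinity. It defines
$$T(F)=\arg\min_t\int[\rho(x-t)-\rho(x)]\,dF(x).$$
The normal component of $F$ makes the objective strictly convex, so the minimizer is unique and continuous in $\theta$. Thus Assumption 1 holds, with $\psi=\nabla\rho$ on the set where $\rho$ is differentiable.

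Suppose that $\rho$ is also even. All its subgradients lie in $K=-K$, so the first order condition gives
$$\Omega_T(\varepsilon)\subset\{\theta:\ G(\theta)\in\kappa K\}.\tag{1}$$
The map $G$ is the gradient of a strictly convex function and hence is injective. By Lemma 1 of the Appendix, equality therefore holds in (1) whenever the right side is bounded. If $G'(0)$ is invertible, the inverse function theorem then gives
$$\gamma^*(T)=\lim_{\varepsilon\to0}B_T(\varepsilon)/\varepsilon=\max_{y\in K}|G'(0)^{-1}y| .\tag{2}$$

## 3. Maxbias curves for continuous M-estimates

### 3.1 The lower bound

For $1\le\gamma\le\infty$ write
$$\Lambda=\log\big(e\min(\gamma,p)\big).$$
The value $\gamma=\infty$ stands for no restriction on the sensitivity.

**Theorem 1.** *Suppose that $T$ satisfies Assumption 1 and $\gamma^*(T)\le\gamma\sqrt p$. Then, for all $0<\varepsilon<1/2$,*
$$B_T(\varepsilon)\ \ge\ c\sqrt p\,\frac{L}{\sqrt{L+\Lambda}} .$$
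*More precisely, if $B_T(\varepsilon)<\infty$, then $\operatorname{vol}(\Omega_T(\varepsilon))^{1/p}\ge cL/\sqrt{L+\Lambda}$.*

REMARK 1. Continuity cannot be dropped. Take $\rho(z)=\chi((|z|^2-p)/\sqrt p)$, where $\chi$ is smooth and nondecreasing, equals $0$ up to $10$, and equals $1$ from $20$ on. Let $\varepsilon=1/4$. By Chebyshev's inequality, the expected loss is below $0.3$ at the true center and above $0.6$ at distance $8p^{1/4}$ or more from it. A global minimizer therefore satisfies Assumption 1(a) and has maxbias at most $8p^{1/4}$. By Theorem 1 it must be discontinuous when $p$ is large.

### 3.2 Estimates attaining the bound

For $1\le k\le p$, split the coordinates into blocks whose sizes lie between $k$ and $2k-1$. Let $T_k$ be the estimate defined by the loss
$$\rho(z)=\sum_{\text{blocks }b}\|z_b\|_\infty .$$
Then $T_1$ is the coordinatewise median and $T_p$ is the max-norm median. Each $T_k$ is translation and scale equivariant, and is computed by linear programming.

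**Theorem 2.** *We have $\gamma^*(T_k)\le\sqrt{\pi kp}$ and, for all $0<\varepsilon<1/2$,*
$$B_{T_k}(\varepsilon)\le C\sqrt p\,\frac{L+\sqrt L}{\sqrt{L+\log(ek)}} .$$

For $\gamma\ge2$, the choice $k=\min(p,\lfloor\gamma^2/\pi\rfloor)$ gives $\log(ek)\ge c\Lambda$. For $\varepsilon\ge1/4$ we have $L\ge\log2$. The two theorems therefore match.

**Corollary 1.** *For all $p\ge1$, $2\le\gamma\le\infty$ and $1/4\le\varepsilon<1/2$,*
$$\inf\big\{B_T(\varepsilon):\ T\text{ satisfies Assumption 1},\ \gamma^*(T)\le\gamma\sqrt p\big\}\ \asymp\ \frac{\sqrt p\;L}{\sqrt{L+\log(e\min(\gamma,p))}} .$$
*A single estimate $T_k$ attains this order for all these $\varepsilon$.*

Thus the slope at zero competes with the rest of the curve. Reducing $B_T(1/4)$ to $\sqrt p/\lambda$ requires a sensitivity of at least $c\sqrt p\,e^{c\lambda^2}$. Conversely, for $1\le\lambda\le c\sqrt{\log p}$, a sensitivity of $C\sqrt p\,e^{C\lambda^2}$ suffices. The optimal curve grows like $L$ until $L$ reaches $\Lambda$, and like $\sqrt L$ afterwards.

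### 3.3 Efficiency

For an even convex loss with $G'(0)$ invertible, the asymptotic covariance under the model is $G'(0)^{-1}\operatorname{Cov}(\psi(X))\,G'(0)^{-1}$ (Niemiro, 1992). We say that the efficiency is at least $e_0$ if this matrix is at most $I_p/e_0$. The max-norm median has efficiency $(E\|X\|_\infty)^2/p$, which tends to zero. This defect can be removed.

**Theorem 3.** *There is a universal $k_0$ such that, for $k_0\le k\le p$, some even convex loss defines an estimate $T$ with efficiency at least $1-2/k$, with $\gamma^*(T)\le8k^2\sqrt p$, and with*
$$B_T(\varepsilon)\le C\sqrt p\,\frac{1+L}{\sqrt{L+\log(ek)}}\qquad\text{for all }0<\varepsilon<1/2 .$$

Take $k=\min(p,\lfloor\sqrt{\gamma/8}\rfloor)$. When $\min(\gamma,p)$ is large, the order in Corollary 1 is then attained with efficiency close to one.

## 4. Breakdown rate for continuous M-estimates

For monotone univariate scores with a preliminary dispersion estimate, Berrendero, Romo and Zamar (1995, Theorem 7) found that a finite breakdown rate requires an ultimately linear loss. In several dimensions there is a geometric obstruction even when the dispersion is known.

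A *flag* of a polytope is a chain of faces $Q_0\subset\dots\subset Q_{p-1}$ with $\dim Q_i=i$. We denote the number of flags of $K$ by $\mathrm{fl}(K)$.

**Theorem 4.** *Suppose that $T$ satisfies Assumption 1.*

*(a) If $BR(T)<\infty$, then $K$ is a polytope, symmetric about the origin, and*
$$\liminf_{\varepsilon\to1/2}\frac{\operatorname{vol}(\Omega_T(\varepsilon))}{B_0(\varepsilon)^p}\ge\frac{\mathrm{fl}(K)}{p!}.$$

*(b) In all cases, $BR(T)\ge\sqrt{p/(2\pi e)}$.*

*(c) If $\psi(Ux)=U\psi(x)$ for all orthogonal $U$, then $B_T(\varepsilon)\ge\varepsilon\sqrt{(p-1)/(1-2\varepsilon)}$.*

For losses that are norms, the condition in (a) is also sufficient, and the rate can be read from the loss. Let $K$ be a symmetric polytope with nonempty interior, and let $\rho(z)=\max_{w\in K}\langle w,z\rangle$. For a vertex $w$ put $N_w=\{z:\rho(z)=\langle w,z\rangle\}$. For a facet $Q$, let $A_Q$ be the union of the cones $N_w$ with $w\notin Q$. Define
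$$\Delta(\theta)=\max_Q\operatorname{dist}(\theta,A_Q).$$

**Theorem 5.** *The estimate defined by this polyhedral norm satisfies*
$$\lim_{\varepsilon\to1/2}B_T(\varepsilon)/B_0(\varepsilon)=\max\{|\theta|:\Delta(\theta)\le1\}<\infty .$$
*In particular, $BR(T_k)=\sqrt p$ for every $k$.*

Hence the median associated with a norm has a finite breakdown rate if and only if the norm is polyhedral. The closest earlier result is due to Comăneci and Plastria (2023), who studied a finite-sample boundedness property of Fermat–Weber points. They proved it for polyhedral gauges, disproved it for locally strictly convex norms, and obtained the full converse in the plane.

REMARK 2. Winter (2026) showed that the symmetric Mahler inequality, of which OpenAI (2026) has announced a proof, implies $\mathrm{fl}(K)\ge2^pp!$. Granting this, the constant in Theorem 4(b) doubles. Moreover, the coordinatewise median, whose bias region is $[-B_0,B_0]^p$, then has asymptotically the smallest bias volume among continuous M-estimates with finite breakdown rate. None of our theorems depends on these two results.

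## 5. Concluding remarks

Three questions remain open. First, Theorems 1 and 2 match on every interval $[\varepsilon_0,1/2)$, with constants depending on $\varepsilon_0>0$, but they do not match uniformly as $\varepsilon\to0$. For $\varepsilon\le1/4$ and $\gamma=\infty$, the lower bound has order $\varepsilon\sqrt{p/\log(ep)}$. The better of $T_1$ and $T_p$ gives an upper bound of order $\sqrt p\,\min\{\varepsilon,\sqrt{\varepsilon/\log(ep)}\}$.

Second, we do not know whether the smallest breakdown rate is exactly $\sqrt p$.

Third, Assumption 1 excludes scores that involve an estimated scale or scatter matrix. It would be useful to know how many auxiliary parameters a regular system of estimating equations needs before its maxbias can be free of the dimension.

## Appendix. Proofs

For a bounded set $M\subset\mathbb R^p$, put $w(M)=E\sup_{y\in M}\langle y,X\rangle$ and $\operatorname{rad}(M)=\sup_{y\in M}|y|$. The polar of $M$ is $M^\circ$. The unit ball is $\mathbb B$, and its volume is at most $(2\pi e/p)^{p/2}$.

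We use Gaussian concentration, Sudakov's inequality, and the fact that linear contractions do not increase $w$. We also use the Rogers–Shephard inequality $\operatorname{vol}(M-M)\le4^p\operatorname{vol}(M)$ for convex bodies, and Santaló's inequality in the form $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\le(2\pi)^p/p!$ for symmetric ones. All can be found in Artstein-Avidan, Giannopoulos and Milman (2015). The result of Paouris and Pathak (2026), in our normalization, is the following.

**(PP)** *For every symmetric convex body $M\subset\mathbb R^p$ there is a matrix $A_0$ such that $\operatorname{vol}(A_0M)=1$, $\operatorname{rad}(A_0M)\le Cp$, and*
$$w\big(A_0M\cap(x+r\sqrt p\,\mathbb B)\big)\le Cp\sqrt{\log(er)}\qquad\text{for all }x\in A_0M,\ r\ge1 .$$

Call a symmetric convex body *$\gamma$-round* if it has an invertible linear image $M'$ with
$$\operatorname{rad}(M')\le\gamma\sqrt p\qquad\text{and}\qquad w(AM')\ge\operatorname{tr}A\ \text{ for every matrix }A .\tag{3}$$
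Taking $A=I$ shows that $\gamma\ge1$. Every symmetric convex body is regarded as $\infty$-round. If $M$ is $\gamma$-round and $aM\subset M_1\subset bM$, then $M_1$ is $(b\gamma/a)$-round.

**Lemma 1.** *Suppose that Assumption 1 holds and $B_T(\varepsilon)<\infty$. Then $K$ is a convex body containing $0$, and*
$$-\kappa K\subset G(\Omega_T(\varepsilon))\subset K .$$
*The body $M=\operatorname{conv}(K\cup-K)$ satisfies $\kappa^2M\subset-\kappa K$. It is $\gamma$-round if $\gamma^*(T)\le\gamma\sqrt p$.*

**Proof:** Fix $H$ with finite support in $\mathcal X$. The map $\theta\mapsto\theta-T(F_\theta)$ is continuous and sends $B_T(\varepsilon)\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $\theta$. Then $T(F_\theta)=0$, so $\theta\in\Omega_T(\varepsilon)$ and $G(\theta)=-\kappa\int\psi\,dH$.

These integrals are dense in $K$, and $G(\Omega_T(\varepsilon))$ is compact. Hence $K$ is compact and the first inclusion holds. The second holds because $K$ is closed and convex. From $-\kappa K\subset K$ we obtain $0\in K$, so $K$ has nonempty interior. We also obtain $\pm\kappa^2K\subset-\kappa K$.

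Suppose that $\gamma<\infty$, and take $\varepsilon_n\to0$ with $B_T(\varepsilon_n)/\varepsilon_n\to\gamma^*(T)$. Given $y\in K$, there are $\theta_n$ with $|\theta_n|\le B_T(\varepsilon_n)$ and $G(\theta_n)=-\kappa_ny$. Thus $G(0)=0$, and a limit point $v$ of $\theta_n/\kappa_n$ satisfies $G'(0)v=-y$ and $|v|\le\gamma\sqrt p$. So $G'(0)$ is invertible, and $M'=G'(0)^{-1}M$ has radius at most $\gamma\sqrt p$. The vector $V=G'(0)^{-1}\psi(X)$ lies in $M'$ and satisfies $E[VX^{\mathsf T}]=I$. Therefore $\operatorname{tr}A=E\langle AV,X\rangle\le w(AM')$. ∎

**Lemma 2.** *If $M$ is $\gamma$-round, there is a matrix $A$ with*
$$\operatorname{vol}(AM)\ge c^p,\qquad\operatorname{rad}(AM)\le Cp,\qquad w(AM)\le Cp\sqrt\Lambda .$$

**Proof:** If $\gamma\ge p$, apply (PP) with $x=0$ and $r=C\sqrt p$. Otherwise, assume that $M$ itself satisfies (3). By polar decomposition we may take $A_0$ positive definite. For $\tau\ge1$, obtain $A_\tau$ from $A_0$ by replacing each eigenvalue $a$ with $\min(a,\tau)$. Then $A_\tau=DA_0$ for a contraction $D$, and $\operatorname{rad}(A_\tau M)\le R:=\tau\gamma\sqrt p$. Put
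$$W(r)=\sup_{x\in A_0M}w\big(D[A_0M\cap(x+r\sqrt p\,\mathbb B)]\big).$$
By (PP), $W(r)\le Cp\sqrt{\log(er)}$ for $r\ge1$.

By (PP) and Sudakov's inequality, $A_0M\cap(x+2r\sqrt p\,\mathbb B)$ has an $r\sqrt p$-net of $N$ of its points, with $\sqrt{\log N}\le C\sqrt{p\log(er)}/r$. By Gaussian concentration, the width of a union of $N$ subsets of $R\,\mathbb B$ exceeds the largest of their widths by at most $R\sqrt{2\log N}$. Hence
$$W(2r)\le W(r)+CR\sqrt{p\log(er)}/r .$$
Summing over $r=2^j\tau\gamma$, $j\ge0$, gives
$$w(A_\tau M)\le Cp\sqrt{\log(e\tau\gamma)} .\tag{4}$$

Let $n(\tau)$ be the number of eigenvalues of $A_0$ above $\tau$. By (3) and (4), $\tau n(\tau)\le\operatorname{tr}A_\tau\le Cp\sqrt{\log(e\tau\gamma)}$. Therefore
$$\log\frac{\det A_0}{\det A_\gamma}=\int_\gamma^\infty\frac{n(\tau)}\tau\,d\tau\le Cp\int_1^\infty\frac{\sqrt{\log(e\tau^2)}}{\tau^2}\,d\tau\le Cp .$$
The matrix $A=A_\gamma$ has the three required properties. ∎

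For a symmetric convex body $M$ and an interior point $y$, define
$$v_M(y)=p!\,\operatorname{vol}\big((M-y)^\circ\big).$$
Up to normalization, this is the density of the Holmes–Thompson volume in the Funk geometry of $M$. In the next two lemmas, $0<s<1$ and $\ell=\log[(1+s)/(1-s)]$.

**Lemma 3.** *Suppose that $\psi$ takes its values in a $\gamma$-round body $M$, and that $y=G(\theta)\in sM$. Then*
$$v_M(y)\,|\det G'(\theta)|\le\big(C\sqrt{\ell+\Lambda}\big)^p .$$

**Proof:** Put $P=(M-y)^\circ$. Since $(1-s)M\subset M-y\subset2M$, we have $M^\circ/2\subset P\subset M^\circ/(1-s)$. By Fubini's theorem,
$$\int_P\operatorname{vol}\big((P-b)\cap(b-P)\big)\,db=2^{-p}\operatorname{vol}(P)^2 .$$
So, for some $b_0\in P$, the symmetric body $S_0=(P-b_0)\cap(b_0-P)$ has volume at least $2^{-p}\operatorname{vol}(P)$. Put $b=b_0/2$ and $S=S_0/2+M^\circ/4$. Then
$$b+S\subset P,\qquad\operatorname{vol}(S)\ge4^{-p}\operatorname{vol}(P),\qquad M^\circ/4\subset S\subset M^\circ/(1-s).$$
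The last inclusion follows from $S\subset(P-P)/2$. Thus $S^\circ$ is $4\gamma e^\ell$-round, and Lemma 2 provides $A$ with
$$\operatorname{vol}(AS^\circ)\ge c^p,\qquad\operatorname{rad}(AS^\circ)\le Cp,\qquad w(AS^\circ)\le Cp\sqrt{\ell+\Lambda}.$$
Multiplying $A$ on the left by an orthogonal matrix, we may assume that $AG'(\theta)$ is positive semidefinite.

Let $V=\psi(\theta+X)-y$ and $Z=1-\langle b,V\rangle$. Since $V\in M-y$ and $b+S\subset P$, we have $\langle u,V\rangle\le Z$ for all $u\in S$. Hence $Z\ge0$ and $V\in ZS^\circ$. Also $EZ=1$. Since $b\in M^\circ/(1-s)$ and $V\in(1+s)M$, we have $Z\le1+e^\ell$.

Let $h$ be the support function of $AS^\circ$. It is Lipschitz with constant $r\le Cp$. Since $G'(\theta)=E[VX^{\mathsf T}]$, the arithmetic–geometric mean inequality gives
$$p\,|\det AG'(\theta)|^{1/p}\le E\langle AV,X\rangle\le E[Zh(X)].$$
For $t>0$, the entropy inequality and Gaussian concentration give
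$$E[Z(h(X)-Eh(X))]\le\frac{E[Z\log Z]+\log Ee^{t(h(X)-Eh(X))}}t\le\frac{\log(1+e^\ell)}t+\frac{tr^2}2 .$$
Optimizing in $t$ and using $Eh(X)=w(AS^\circ)$, we obtain $E[Zh(X)]\le Cp\sqrt{\ell+\Lambda}$. Finally, by Santaló's inequality,
$$|\det A|^{-1}\le C^p\operatorname{vol}(S^\circ)\le\frac{C^p}{p!\operatorname{vol}(S)}\le\frac{C^p}{v_M(y)} .\qquad∎$$

The next lemma is weaker, by a factor $2^p$, than Conjecture 1.1 of Faifman, Vernicos and Walsh (2023). Its proof combines a conformal map having prescribed harmonic measure with a mass bound for high powers. To our knowledge this device originates in the work of OpenAI (2026) on Mahler's conjecture, and we claim no originality for it.

**Lemma 4.** *For every symmetric convex body $M$, $\ \int_{sM}v_M(y)\,dy\ge\ell^p$.*

**Proof:** The integral is continuous in $M$. We may therefore assume that $M=\{y:|\langle u_j,y\rangle|\le1,\ j\le N\}$, and that no $p+1$ of the hyperplanes $\langle u_j,\cdot\rangle=\pm1$ have a common point.

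*Step 1: a planar domain.* Let $\alpha(t)=\tanh[\ell(1/2-|t|/\pi)]$ for $|t|\le\pi$. This function is even and Lipschitz, has mean zero, and decreases from $s$ to $-s$ on $[0,\pi]$. Let $g$ be holomorphic in the unit disc and continuous on its closure, with $g(0)=0$ and $\operatorname{Re}g(e^{it})=\alpha(t)$. Then $g(\bar\zeta)=\overline{g(\zeta)}$.

In polar coordinates, $r\,\partial_r\operatorname{Im}g=-\partial_t\operatorname{Re}g$. The right side is the Poisson integral of $-\alpha'$, which is odd and positive on $(0,\pi)$. It is therefore positive in the upper half disc, and so $\operatorname{Im}g(e^{it})>0$ for $0<t<\pi$. Thus $g$ is injective on the circle. By the argument principle it maps the disc conformally onto a domain
$$\mathcal D=\{a+ib:\ |a|<s,\ |b|<\beta(a)\}.$$
The function $\beta$ is positive on $(-s,s)$. It is real analytic there by the reflection principle, because $\alpha$ is analytic on $(0,\pi)$ with nonzero derivative.

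*Step 2: a mass bound.* On the bounded open set $U=\{z\in\mathbb C^p:\langle u_j,z\rangle\in\mathcal D\text{ for all }j\}$, define $f_j(z)=g^{-1}(\langle u_j,z\rangle)$, where the pairing is bilinear. Let $U_n=\{z\in U:\sum_j|f_j|^{2n}<1\}$. The map $(f_1^n,\dots,f_N^n)$ is proper from $U_n$ to the unit ball of $\mathbb C^N$. It vanishes only at $0$, and near $0$ its norm has exact order $|z|^n$. By Lelong's inequality, the image of such a map has volume at least $n^p\pi^p/p!$, counted with multiplicity (Demailly, 2012, Chapter III, Sections 5 and 7). By the Cauchy–Binet formula, this says
$$\sum_{|I|=p}\int_{U_n}\Big|\det\frac{\partial(f_i^n)_{i\in I}}{\partial z}\Big|^2\ \ge\ \frac{(n\pi)^p}{p!}.\tag{5}$$

Only the sets $I$ for which $(u_i)_{i\in I}$ is a basis contribute. For such $I$ and for $\zeta$ in the closed polydisc, let $z_I(\zeta)$ solve $\langle u_i,z\rangle=g(\zeta_i)$, $i\in I$. Let $Z_I$ be the closed set of those $\zeta$ for which $\langle u_j,z_I(\zeta)\rangle\in\overline{\mathcal D}$ for all $j$.

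Changing variables to $\zeta$, we see that the $I$-th term of (5) is at most $\mu_n(Z_I)(n\pi)^p/p!$. Here $\mu_n$ is the probability measure with density proportional to $\prod|\zeta_i|^{2n-2}$ on $\{\sum|\zeta_i|^{2n}<1\}$. It is invariant under rotation of each coordinate, and it makes $(\zeta_i^n)_i$ uniform on the unit ball. Hence $\mu_n$ converges weakly to the uniform distribution $\mu$ on the torus. Since the sets $Z_I$ are closed,
$$\sum_I\mu(Z_I)\ge1 .\tag{6}$$

*Step 3: real coordinates.* Under $\mu$ we have $g(\zeta_i)=a_i+i\sigma_i\beta(a_i)$, where the $\sigma_i$ are fair signs, the $a_i$ have density $1/[\ell(1-a^2)]$ on $(-s,s)$, and all are independent. Write $z_I=y+ix$. Then $\zeta\in Z_I$ means that $y\in sM$ and that $x$ belongs to the polytope
$$\Pi_y=\{x:|\langle u_j,x\rangle|\le\beta(\langle u_j,y\rangle)\text{ for all }j\}.$$
Put $\tilde u_j=u_j/(1-\langle u_j,y\rangle^2)$. Changing variables from $(a_i)$ to $y$ turns (6) into
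$$(2\ell)^p\le\int_{sM}\sum_{(I,\sigma)}|\det(\tilde u_i)_{i\in I}|\,dy .\tag{7}$$
The sum runs over the pairs $(I,\sigma)$ for which the solution $x$ of $\langle u_i,x\rangle=\sigma_i\beta(\langle u_i,y\rangle)$, $i\in I$, lies in $\Pi_y$.

For $j\notin I$, the equation $\langle u_j,x\rangle=\pm\beta(\langle u_j,y\rangle)$ is real analytic in $y$ on the interior of $sM$. It fails at $y=0$ by the general position assumption, so it holds only on a null set. For almost every $y$, the pairs in (7) thus correspond to distinct vertices of $\Pi_y$, whose normal cones are generated by $(\sigma_iu_i)_{i\in I}$. It follows that the simplices $\operatorname{conv}\{0,\sigma_i\tilde u_i:i\in I\}$ have disjoint interiors.

The body $P=(M-y)^\circ$ contains $u_j/(1-\langle u_j,y\rangle)$ and $-u_j/(1+\langle u_j,y\rangle)$. Hence $\pm\tilde u_j\in(P-P)/2$. By the Rogers–Shephard inequality, the sum in (7) is at most $p!\operatorname{vol}((P-P)/2)\le2^pv_M(y)$. ∎

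**Proof of Theorem 1:** We may assume that $B_T(\varepsilon)<\infty$. Write $\Omega=\Omega_T(\varepsilon)$, and take $M$ from Lemma 1. For any Borel set $A\subset sM\cap G(\Omega)$, the area formula and Lemma 3 give
$$\int_Av_M(y)\,dy\le\int_{\Omega\cap G^{-1}(A)}v_M(G(\theta))\,|\det G'(\theta)|\,d\theta\le\operatorname{vol}(\Omega)\big(C\sqrt{\ell+\Lambda}\big)^p .\tag{8}$$

If $\kappa\ge1/2$, take $s=\kappa^2$ and $A=sM$. Then $L-\log2\le\ell\le L$ and $L\ge\log3$, so $\ell\ge L/3$. By Lemma 4, the left side of (8) is at least $(L/3)^p$.

If $\kappa<1/2$, take $s=1/2$ and $A=-\kappa K$. Letting the radius in Lemma 4 tend to zero gives $p!\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge2^p$. We also have $v_M(y)\ge2^{-p}p!\operatorname{vol}(M^\circ)$, and $\operatorname{vol}(K)\ge4^{-p}\operatorname{vol}(M)$ because $M\subset K-K$. So the left side of (8) is at least $(\kappa/4)^p\ge(L/12)^p$. Here $\ell+\Lambda\le3\Lambda$.

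In both cases $\operatorname{vol}(\Omega)^{1/p}\ge cL/\sqrt{L+\Lambda}$. The bound on $B_T$ follows from $\Omega\subset B_T(\varepsilon)\mathbb B$. ∎

**Proof of Theorem 2:** The estimate acts separately on the blocks, so its squared maxbias is at most the sum of theirs. Consider one block of size $m$, for which $K$ is the $\ell_1$ ball. By symmetry $G'(0)=(E\|X\|_\infty/m)I$. By (2), the sensitivity of the block is $m/E\|X\|_\infty\le m\sqrt{\pi/2}$. Summing squares gives the bound on $\gamma^*(T_k)$.

By (1), it remains to show that $\|G(\theta)\|_1\le\kappa$ implies
$$|\theta|\le C\sqrt m\,(L+\sqrt L)/\sqrt{L+\log(em)} .\tag{9}$$
We may assume that all $\theta_j\ge0$. Let $Y=\theta+X$, let $J$ be the index of the largest $|Y_j|$, and put
$$\eta=(1-\kappa)/2=1/(1+e^L).$$
Then $E\operatorname{sgn}(Y_J)=\sum_jG_j(\theta)\le\kappa$, that is, $\Pr(Y_J<0)\ge\eta$. If all $X_j>-\|\theta\|_\infty/2$, then $Y_J>0$. Therefore $\eta\le(m/2)\exp(-\|\theta\|_\infty^2/8)$, which gives
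$$\|\theta\|_\infty^2\le8(L+\log m).$$
This proves (9) when $L\ge\log(em)$.

Now let $L\le\log(em)$. Define $r_0$ by $\Pr(\|X\|_\infty\le r_0)=\eta$. Since $\eta\ge1/(1+em)$,
$$2\Phi(-r_0)=1-\eta^{1/m}\le\min\{e/(1+e),\ \log(1+em)/m\}.$$
Hence $r_0\ge c\sqrt{\log(em)}$, and $\|\theta\|_\infty\le C_1r_0$ for a universal $C_1\ge1$.

Given $\|Y\|_\infty=r$, the odds of $Y_J>0$ against $Y_J<0$ are $\sum_jq_r(\theta_j)/\sum_jq_r(-\theta_j)$, where
$$q_r(t)=\frac{\Phi'(r-t)}{\Pr(|t+X_1|\le r)}=\Big(\int_{-r}^re^{(r^2-x^2)/2-t(r-x)}\,dx\Big)^{-1}.$$
The second expression shows that $q_r$ is increasing, so the odds are always at least $1$. The first shows that $q_r(t)\ge q_r(0)e^{rt/2}$ for $0\le t\le r$. For $r\ge r_0$, the odds are therefore at least
$$\frac1m\sum_j\cosh\frac{r_0\theta_j}{2C_1}\ \ge\ \cosh2x,\qquad x=\frac{r_0|\theta|}{4C_1\sqrt m},$$
by the convexity of $u\mapsto\cosh\sqrt u$. For these $r$, the conditional mean of $\operatorname{sgn}(Y_J)$ is at least $\tanh^2x$.

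Since $\Pr(\|Y\|_\infty\le r_0)\le\eta$, we conclude that $\kappa\ge(1-\eta)\tanh^2x$. This is equivalent to $\cosh x\le e^{L/2}$, which implies $x\le L/2+\sqrt L$. Inequality (9) follows. ∎

**Proof of Theorem 3:** We use the blocks of Section 3.2 and add their losses. Consider a block of size $m\ge k_0$, with $k_0$ large. Put $n=\lfloor m^{1/4}\rfloor$ and define $\lambda$ by $m\Phi(-\lambda)=n$, so that $\lambda^2\sim\frac32\log m$. Let $\nu(z)$ be the average of the $n$ largest $|z_j|$, and define
$$\rho(z)=\max\{m^{-2}|z|,\ \nu(z)-\lambda-3/\lambda\}.$$
This is an even convex loss. Its gradient satisfies $\|\psi\|_1\le1$ and $\|\psi\|_\infty\le1/n$. Since $m^{-2}|z|\le\nu(z)/m$,
$$\psi=\nabla\nu\quad\text{almost everywhere on }\{\nu\ge\lambda+4/\lambda\}.\tag{10}$$

*Efficiency and sensitivity.* From $\nu(X)\le\lambda+n^{-1}\sum_j(|X_j|-\lambda)_+$ we obtain $E\nu(X)\le\lambda+2/\lambda$. The function $\nu$ is $n^{-1/2}$-Lipschitz. Hence $\psi(X)=m^{-2}X/|X|$ outside an event of probability $\pi_0\le\exp(-n/(2\lambda^2))=o(m^{-10})$. Since $\langle\psi(z),z\rangle\ge0$,
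$$E\langle\psi(X),X\rangle\ge m^{-2}\big(E|X|-\sqrt{m\pi_0}\big),\qquad E|\psi(X)|^2\le m^{-4}+\pi_0 .$$
The loss is invariant under signed permutations, so $G'(0)$ and $\operatorname{Cov}\psi(X)$ are scalar matrices. The efficiency is thus $(E\langle\psi(X),X\rangle)^2/(mE|\psi(X)|^2)$. It is at least $1-2/m$, because $(E|X|)^2\ge m-1$. By (2), the sensitivity of the block is at most $2m^{5/2}$. Summing squares gives $\gamma^*\le8k^2\sqrt p$.

*Maxbias.* Let $G(\theta)\in\kappa K$, with all $\theta_j\ge0$. Then
$$\sum_jG_j(\theta)\le1-2\eta,\qquad nG_j(\theta)\le1-2\eta\ \text{ for all }j,\tag{11}$$
where $\eta$ and $Y$ are as in the previous proof. Put $a^2=2\log(4m/\eta)$. Then $a\ge\lambda+4/\lambda$, and the event $\mathcal E=\{\|X\|_\infty\le a\}$ has probability at least $1-\eta/4$.

Suppose that $n$ coordinates of $\theta$ exceed $2a$. On $\mathcal E$, the $n$ coordinates of $Y$ with largest absolute value then all exceed $a$. By (10), $\sum_j\psi_j(Y)=1$ on $\mathcal E$, which contradicts (11). So fewer than $n$ coordinates exceed $2a$.

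Suppose next that some $\theta_j>(n+4)a$. On $\mathcal E$, $Y_j$ is then positive and among the $n$ largest in absolute value, and $\nu(Y)>a$. So $n\psi_j(Y)=1$ on $\mathcal E$, again contradicting (11). With $t_j=\min(\theta_j,2a)$, we conclude that
$$|\theta|^2\le|t|^2+25m^{3/4}a^2 .\tag{12}$$
If $L\ge\log m$, this gives $|\theta|\le C\sqrt{mL}$, as required.

Now let $L\le\log m$, and put $r=\lambda+(L+4)/\lambda$. Both $a$ and $r$ are at most $C\lambda$. We claim that
$$\sum_j\Phi(\theta_j-r)<2n .$$
If not, Chernoff's bound shows that at least $n$ of the $Y_j$ exceed $r$, except with probability $e^{-n/4}\le\eta/4$. When they do, (10) gives $\sum_j\psi_j(Y)\ge1-(2/n)\#\{j:X_j<-r\}$. This count has mean $m\Phi(-r)\le ne^{-L-4}\le n\eta/4$. So $\sum_jG_j(\theta)\ge1-\eta$, contradicting (11).

The normal hazard rate at $x\ge0$ lies between $x$ and $x+1$. Hence $m\Phi(-r)\ge ne^{-C(L+1)}$, and $\Phi(u-r)\ge\Phi(-r)e^{\lambda u/2}$ for $0\le u\le\lambda/2$. Choose a universal $C_2\ge1$ with $2a/C_2\le\lambda/2$, and take $u=t_j/C_2$. The claim and Jensen's inequality give
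$$\cosh\frac{\lambda|t|}{2C_2\sqrt m}\le2e^{C(L+1)} .$$
With (12), this yields $|\theta|\le C\sqrt m\,(1+L)/\sqrt{\log m}$. Summing squares over the blocks completes the proof. ∎

**Proof of Theorem 4:** (a) Since $B_T$ is nondecreasing, it is finite on $(0,1/2)$. By Lemma 1, $-\kappa K\subset K$ for all $\kappa<1$, so $K=-K$. For $u\in K^\circ$ define
$$f_u(\theta)=\Phi^{-1}\big[(1+\langle u,G(\theta)\rangle)/2\big].$$
The argument of $\Phi^{-1}$ is the power function of a test, and it equals $1/2$ at some point. By the Neyman–Pearson lemma, $f_u$ is finite and $1$-Lipschitz. Note that $B_0=\Phi^{-1}[(1+\kappa)/2]$.

Let $\varepsilon\to1/2$ along a sequence on which $B_T\le R\,B_0$, with $R$ fixed. The set $\{\theta\in\Omega_T(\varepsilon):G(\theta)\in\partial(\kappa K)\}$ has a $B_0/2$-net $\theta_1,\dots,\theta_N$ with $N\le(1+4R)^p$. Choose $u_i\in K^\circ$ with $\langle u_i,G(\theta_i)\rangle=\kappa$, so that $f_{u_i}(\theta_i)=B_0$. By Lemma 1 and the Lipschitz property, every $y\in\partial(\kappa K)$ satisfies
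$$\max_i\langle u_i,y\rangle\ge\kappa':=2\Phi(B_0/2)-1 .$$
Thus $\kappa'K^\circ\subset\operatorname{conv}\{u_i\}\subset K^\circ$. Since $\kappa'\to1$ and $N$ is bounded, passing to a subsequence shows that $K^\circ$ is the convex hull of finitely many points. So $K$ is a polytope.

For the volume we use flag simplices, as Faifman, Vernicos and Walsh (2023) do for Funk balls. For each proper face $Q$, fix a relative interior point $c_Q$ and a vector $u_Q\in K^\circ$ with $Q=\{y\in K:\langle u_Q,y\rangle=1\}$. The simplices $\operatorname{conv}\{c_{Q_0},\dots,c_{Q_{p-1}},0\}$, one for each flag, have disjoint interiors.

Fix a flag, and put $d_i(y)=1-\langle u_{Q_i},y\rangle$ and $d_{-1}=1$. The function $d_i$ vanishes at $c_{Q_0},\dots,c_{Q_i}$ and is positive at the remaining vertices of the simplex. The $d_i$ are therefore related to the barycentric coordinates by a triangular matrix with positive diagonal. So there is $\delta\in(0,1)$, depending only on $K$, such that the inequalities
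$$0<d_i(y)\le\delta\,d_{i-1}(y),\qquad0\le i\le p-1,$$
force $y$ into the open simplex. There the gauge of $K$ equals $1-d_{p-1}(y)$.

Put $a=\sqrt{2\log(1/\delta)}$ and $h_{-1}=0$. Consider the set of $(h_0,\dots,h_{p-1})$ with $h_i>h_{i-1}+a$ for all $i$ and $h_{p-1}<B_0$. For $\varepsilon$ near $1/2$ its volume is $(B_0-pa)^p/p!$. For each such $h$, the point $y$ defined by $d_i(y)=2\Phi(-h_i)$ satisfies the inequalities above and lies in $\kappa K$. By Lemma 1, $y=G(\theta)$ for some $\theta\in\Omega_T(\varepsilon)$, and then $f_{u_{Q_i}}(\theta)=h_i$ for all $i$.

By Hadamard's inequality, the Jacobian of $\theta\mapsto(f_{u_{Q_i}}(\theta))_i$ is at most $1$ in absolute value. So the part of $\Omega_T(\varepsilon)$ that $G$ maps into this open simplex has volume at least $(B_0-pa)^p/p!$. Adding over the flags proves (a).

(b) We may assume that $BR(T)<\infty$. Every $p$-dimensional polytope has at least $(p+1)!$ flags. Now use (a) and $\Omega_T(\varepsilon)\subset B_T(\varepsilon)\mathbb B$.

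(c) We may assume that $B_T(\varepsilon)<\infty$ and, after rescaling $\psi$, that $K=\mathbb B$. By Lemma 1 there is $\theta\in\Omega_T(\varepsilon)$ with $|G(\theta)|=\kappa$. By equivariance, $G'(\theta)$ acts on $\theta^\perp$ as multiplication by $\pm\kappa/|\theta|$. Bessel's inequality bounds the sum of the squared entries of $G'(\theta)$ by $E|\psi(\theta+X)|^2-\kappa^2\le1-\kappa^2$. Hence
$$|\theta|^2\ge(p-1)\kappa^2/(1-\kappa^2)=(p-1)\varepsilon^2/(1-2\varepsilon).\qquad∎$$

**Proof of Theorem 5:** In this proof the constants may depend on $K$. The function $\Delta$ is continuous and positively homogeneous. It is positive at every $\theta\ne0$, because the face of $K$ exposed by $\theta$ lies in some facet $Q$, and then $\theta\notin A_Q$.

Let $\|\cdot\|_K$ be the gauge of $K$, and let $u_Q$ be as above. Then
$$1-\|G(\theta)\|_K=\min_{Q\text{ facet}}E[1-\langle u_Q,\psi(\theta+X)\rangle].$$
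Almost surely, the variable in brackets vanishes when $\theta+X\notin A_Q$, and otherwise lies in $[c,2]$.

Let $z$ be the point of a cone $N_w$ nearest to $\theta$, and put $d=|\theta-z|$. The cone is convex and contains $z+(N_w\cap\mathbb B)$. Hence
$$ce^{-(d+1)^2/2}\le\Pr(\theta+X\in N_w)\le e^{-d^2/2}.$$
It follows that
$$ce^{-(\Delta(\theta)+1)^2/2}\le1-\|G(\theta)\|_K\le Ce^{-\Delta(\theta)^2/2}.$$
Since $B_0^2\sim2\log[1/(1-\kappa)]$, the set $G^{-1}(\kappa K)$ lies between $\{\Delta\le(1-o(1))B_0\}$ and $\{\Delta\le(1+o(1))B_0\}$. It is bounded, so it equals $\Omega_T(\varepsilon)$. This proves the formula.

For the maximum norm on $\mathbb R^m$, the condition $\Delta(\theta)\le1$ says that, for some $j$, both $N_{e_j}$ and $N_{-e_j}$ are within distance $1$ of $\theta$. Suppose, say, that $\theta_j\ge0$. Every $z\in N_{-e_j}$ has $z_j\le-|z|/\sqrt m$, so it makes an angle of at least $\arcsin(1/\sqrt m)$ with $\theta$. Hence $|\theta|\le\sqrt m$. Equality holds at $\theta=1$ if $m=1$. If $m\ge2$, it holds at $\theta=\sqrt{m/(m-1)}\,(1,\dots,1,0)$, which is at distance $1$ from both rays through $(1,\dots,1,\pm1)$.

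Finally, the bias region of $T_k$ is the product of the regions of its blocks. Therefore $BR(T_k)^2$ is the sum of the block sizes, which is $p$. ∎
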